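# Recognizing Approximate Solutions of Linear Set Optimization Problems Under Pointed Additive Ordering Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to recognize an approximate solution of a set optimization problem whose objective mapping has a polytope as its graph. The lower set order is given by a fixed closed set $S\subset\mathbb R^m$ with $S+S\subseteq S$, $0\in\partial S$, a solid recession cone and a pointed closed convex hull $D$. First, we introduce a number $\theta(S)$, which measures how deeply a line can enter $D$ without meeting $S$. It is positive exactly when $m\ge3$ and $S$ is not convex. Then we prove that it is NP-hard to compute the least tolerance at which a point is a weak minimal approximate solution, up to any error $\delta<\theta(S)$. If $D$ is a rational polyhedral cone and $D\setminus S$ is bounded, every error $\delta>\theta(S)$ is achievable in polynomial time. Finally, when $S$ is a finite union of rational polyhedra, we obtain a dichotomy: recognition is polynomial if $m\le2$ or $S$ is convex, and coNP-complete otherwise.

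*Key words and phrases.* set optimization, general ordering set, recession cone, approximate solution, level set, computational complexity.

## 1. Introduction

In the set criterion of Kuroiwa [14], the values of a set-valued objective mapping are compared as whole sets. The comparison is usually induced by a convex cone; see [12] for the theory and its applications. A cone forces small and large trade-offs to be judged alike. For this reason, orders have also been built from improvement sets [4] and from arbitrary subsets of the image space [13].

Much of the work on such orders concerns stability; see [9] for cones and [19] for improvement sets. Peng, Shao, Zeng and Xiao [18] considered closed ordering sets $S$ with $S+S\subseteq S$ whose recession cone has interior points. They proved Painlevé–Kuratowski convergence results for approximate solution sets by estimating the level sets of the objective mapping. Their Theorems 4.4 and 4.7 do not require $S$ to be convex.

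On the other hand, the computational theory is largely a theory of cones. For polyhedral convex problems and a polyhedral cone, a set inequality becomes a system of linear constraints once the vertices of one value are known [15, 16]. Other problems can be approximated by multiobjective ones [6]. Outside set optimization, Bodirsky, Jonsson and von Oertzen [3] showed that linear programming becomes NP-hard when a semilinear relation that is not essentially convex may be imposed on arbitrarily many tuples of variables. Their theorem does not apply here, since the ordering set enters through a single inclusion in a space of fixed dimension.

Motivated by [18], we ask what the passage from cones to general ordering sets costs: *for which $S$ can one still test efficiently whether a point is an approximate solution, and to what accuracy?* We know of no earlier treatment of this question. We work in $\mathbb R^m$ under the assumptions on $S$ in [18, Theorem 4.7], and we assume that $D=\operatorname{cl}\operatorname{conv}S$ is pointed. The answer depends on the lines that meet $D$ but miss $S$, through a number $\theta(S)$.

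- For every such $S$ and every $\varepsilon\geq0$, it is NP-hard to distinguish the tolerances $\varepsilon$ and $\varepsilon+\delta$ when $\delta<\theta(S)$ (Theorem 4.1).
- This bound is sharp if $D$ is rational polyhedral and $D\setminus S$ is bounded (Corollary 4.4).
- For finite unions of rational polyhedra, exact recognition is polynomial if $m\le2$ or $S$ is convex, and coNP-complete otherwise (Theorem 4.7).

Theorem 3.8 gives a counterpart for level sets that involves no complexity assumption.

The paper is organized as follows. Section 2 fixes the notation and collects preliminary facts. Section 3 studies $\theta(S)$ and the level sets. Section 4 contains the complexity results and two examples, and Section 5 concludes.

## 2. Preliminaries

Let $Y=\mathbb R^m$ carry the maximum norm $|\cdot|$. The recession cone of $S\subseteq Y$ is
$$S^\infty=\{c: s+tc\in S,\ \forall s\in S,\ t\ge0\}.$$
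Throughout the paper we assume the following.

**(H1)** $S$ is closed, $S+S\subseteq S$, $0\in\partial S$ and $\operatorname{int}S^\infty\ne\emptyset$.

**(H2)** $D=\operatorname{cl}\operatorname{conv}S$ contains no line.

Since $D$ is convex, additive and contains $0$, it is a cone. We have $S^\infty\subseteq S\subseteq D$. A star denotes the dual cone. We fix a rational $u\in\operatorname{int}S^\infty$ and a positive integer $\Lambda$ such that $\Lambda|z|u+z\in S^\infty$ for all $z\in Y$.

Following [18], for $\varepsilon\ge0$ we write
$$B\le_S^\varepsilon A\iff A\subseteq B+S+\varepsilon u,\qquad B<_S^\varepsilon A\iff A\subseteq B+\operatorname{int}S+\varepsilon u.$$
For a mapping $F$ from $K\subseteq\mathbb R^n$ to the nonempty compact subsets of $Y$, consider
$$\text{(SOP)}\qquad \min{}_S\ F(x)\quad\text{s.t.}\quad x\in K.$$

**Definition 2.1** ([18]). A point $x\in K$ is a *minimal approximate solution*, written $x\in E(\varepsilon,K)$, if for $y\in K$ the relation $F(y)\le^\varepsilon_SF(x)$ implies $F(x)\le^\varepsilon_SF(y)$. The set $W(\varepsilon,K)$ of *weak minimal approximate solutions* is defined in the same way with $<^\varepsilon_S$. The *$\varepsilon$-level set* is
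$$L_F(\varepsilon,x,K)=\{y\in K:F(y)\le^\varepsilon_SF(x)\}\cup\{x\}.$$

We call (SOP) *convex* if the graph of $F$ is convex. We call it *linear* if the graph is a polytope in $\mathbb R^n\times Y$ given by rational linear inequalities. In statements on complexity, the input consists of these inequalities and a rational $x\in K$. The data $m$, $S$, $u$ are fixed, while $n$ varies. In particular, the vertices of $F(x)$ can be listed in polynomial time.

We use the scalarizing function of Gerth and Weidner [8],
$$\psi(z)=\max\{t:z-tu\in S\}.$$
It is finite, superadditive and $\Lambda$-Lipschitz, and it satisfies $\psi(0)=0$ and $\psi(z+tu)=\psi(z)+t$. Moreover, $S=\{\psi\ge0\}$, $\operatorname{int}S=\{\psi>0\}$, and $\psi(z-c)\le\psi(z)$ for $c\in S^\infty$. The corresponding function $\psi_D\ge\psi$ of $D$ is also positively homogeneous.

In the spirit of [10], for nonempty compact sets put
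$$\gamma(A,B)=\max\{t:A\subseteq B+S+tu\}=\min_{p\in A}\max_{q\in B}\psi(p-q),$$
and define the *gap* $g(x)=\sup_{y\in K}\gamma(F(x),F(y))$. For linear problems the supremum is attained, because the graph is compact.

If $\xi\in D^*$ and $\xi(u)=1$, then $\gamma(A,B)\le\min_A\xi-\min_B\xi$. Hence $\gamma(A,B)>0$ implies $\gamma(B,A)<0$. For linear problems this gives (compare [18, Lemma 3.2])
$$W(\varepsilon,K)=\{g\le\varepsilon\}\quad(\varepsilon\ge0),\qquad E(\varepsilon,K)=\{g<\varepsilon\}\quad(\varepsilon>0).\tag{2.1}$$
Thus $g(x)$ is the least tolerance at which $x$ is a weak minimal approximate solution.

The next facts are standard for closed semigroups; see [11].

**Lemma 2.2.**

(i) *If $z\in\operatorname{int}D$, then $\psi(kz)\to+\infty$ as $k\to\infty$.*

(ii) *If $s_j\in S\setminus\{0\}$, $s_j\to0$ and $s_j/|s_j|\to c$, then $c\in S^\infty$.*

*Proof.* (i) For some $t>0$, the point $z-tu$ is a convex combination $\sum\lambda_is_i$ of points of $S$. Since $\sum\lfloor k\lambda_i\rfloor s_i\in S$, we get $\psi(kz)\ge kt-\Lambda\sum|s_i|$.

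(ii) For $t\ge0$ we have $\lfloor t/|s_j|\rfloor s_j\to tc$. Hence $tc\in S$ and $S+tc\subseteq S$. □

We also need the hardness of Label Cover.

**Lemma 2.3** ([2, 20]). *For every $\sigma>0$ there is an integer $l$ with the following property. Given a bipartite graph $(U,V,\mathcal E)$ and maps $\pi_e:\{1,\dots,l\}\to\{1,\dots,l\}$ for $e\in\mathcal E$, it is NP-hard to distinguish between the following cases.*

(Yes) *Some labelling $f:U\cup V\to\{1,\dots,l\}$ satisfies $\pi_e(f(a))=f(b)$ for every edge $e=(a,b)$.*

(No) *Every labelling satisfies this equation for less than a fraction $\sigma$ of the edges.*

## 3. Some properties of the ordering set and the level sets

We begin with three measures of the nonconvexity of $S$.

**Definition 3.1.** With $\inf\emptyset=+\infty$, put
$$\begin{aligned}
\theta(S)&=\inf\{t\ge0:\text{every line that meets }D+tu\text{ also meets }S\},\\
\omega(S)&=\inf\{t\ge0:(D+tu)\setminus S\text{ is bounded}\},\\
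\Delta(S)&=\inf\{t\ge0:D+tu\subseteq S\}.
\end{aligned}$$

Each of the three conditions persists when $t$ increases. Clearly $\theta(S)\le\Delta(S)$ and $\omega(S)\le\Delta(S)$.

**Proposition 3.2.** *One has $\theta(S)>0$ if and only if $m\ge3$ and $S$ is not convex.*

*Proof.* If $S$ is convex, which is automatic for $m=1$, then $S=D$ and $\theta(S)=0$.

Let $m=2$, and consider a line $z+\mathbb Rv$ with $z\in\operatorname{int}D$. If $v$ or $-v$ lies in $\operatorname{int}D$, the line meets $S$ by Lemma 2.2(i). Otherwise it has the form $\{\xi=\xi(z)\}$ with $\xi>0$ on $\operatorname{int}D$, so it meets $\mathbb R_+u\subseteq S$. Hence $\theta(S)=0$.

Let $m\ge3$ and let $S$ be nonconvex. Then $S^\infty\ne D$, and by (H2) we can choose
$$\xi\in\operatorname{int}D^*,\qquad\zeta\in\operatorname{int}(S^\infty)^*\setminus D^*.$$
There is $r>0$ such that $\zeta\ge0$ on $S\cap\{\xi\le r\}$. Otherwise there would be $s_j\in S$ with $s_j\to0$ and $\zeta(s_j)<0$. Lemma 2.2(ii) would then give $c\in S^\infty\setminus\{0\}$ with $\zeta(c)\le0$, contrary to the choice of $\zeta$.

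Take $z\in\operatorname{int}D$ with $\zeta(z)<0$ and $\xi(z)<r$, and take $v\neq0$ in $\ker\xi\cap\ker\zeta$. The line $z+\mathbb Rv$ misses $S$, and $z\in D+tu$ for some $t>0$. □

The next two lemmas turn one line that misses $S$ into arbitrarily many independent nonconvex constraints.

**Lemma 3.3.** *Let $0\le\delta<\delta'<\theta(S)$. There are rational $z\in\operatorname{int}D$, $v\in Y$ and $\eta\in(0,1)$ such that $u,v,z$ are linearly independent and, for all $\tau\in\mathbb R$ and $\kappa\in[0,\eta]$,*
$$\psi\big(rz+\tau(v+\kappa u)\big)<\begin{cases}-\delta'&\text{if }|r-1|\le\eta,\\-\delta'r&\text{if }0<r\le\eta.\end{cases}\tag{3.1}$$

*Proof.* By the definition of $\theta(S)$, there are $d\in D$ and $v_0\ne0$ with $\sup_\tau\psi(d+\tau v_0)<-\delta'$. By (H2) we may assume $-v_0\notin D$. Then
$$\psi(d+\tau v_0)\le\Lambda|d|+|\tau|\psi_D(-v_0)\quad(\tau\le0),\qquad\text{where }\psi_D(-v_0)<0.\tag{3.2}$$
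By Lemma 2.2(i), $v_0\notin\operatorname{int}D$.

Put $v_1=v_0-tu$ with $t>0$ small. Then $\pm v_1\notin D$. Replacing $v_0$ by $v_1$ decreases $\psi(d+\tau v_0)$ for $\tau\ge0$, and increases it by $t|\tau|$ for $\tau\le0$. By (3.2), we still have $\sup_\tau\psi(d+\tau v_1)<-\delta'$ if $t$ is small enough.

For $(z',v')$ near $(d,v_1)$,
$$\psi(z'+\tau v')\le\Lambda|z'|+|\tau|\max\{\psi_D(v'),\psi_D(-v')\},$$
and the maximum is bounded above by a negative constant. So only a fixed compact interval of $\tau$ matters, and $\sup_\tau\psi(z'+\tau v')<-\delta'$ on a neighbourhood of $(d,v_1)$. This gives rational $z\in\operatorname{int}D$, $v\notin D\cup(-D)$ and $\eta$ satisfying the first case of (3.1).

If $0<r\le\eta$, put $k=\lfloor1/r\rfloor$, so that $1-\eta\le kr\le1$. By superadditivity and the first case,
$$k\,\psi(rz+\tau(v+\kappa u))<-\delta'.$$
The second case follows since $1/k\ge r$.

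Finally, $v\notin\mathbb Ru$. If $z-\tau v=bu$, then $b=\psi(z-\tau v)<0$. Hence $\tau v=z-bu\in\operatorname{int}D$, which is impossible. □

**Lemma 3.4.** *Fix $z,v,\eta,\delta'$ as in Lemma 3.3, a positive integer $k$ and a rational $T>0$. Let $K\ni0$ be a polytope given by rational inequalities. Let $\lambda,w_0,\dots,w_N$ $(N\ge1)$ be rational linear forms with $0\le\lambda\le1$ and $0\le w_j\le k$ on $K$.*

*One can construct in polynomial time a linear problem with feasible set $K$ such that $G(y)=\gamma(F(0),F(y))$ has the following properties.*

(a) *$G(y)\ge T\lambda(y)$ if $w_j(y)z\in S$ for all $j$.*

(b) *$G(y)<T\lambda(y)-\delta'$ if $|w_j(y)-1|\le\eta$ for some $j$.*

(c) *$G(y)<T\lambda(y)-\delta'w_j(y)$ if $0<w_j(y)\le\eta$.*

*Proof.* Take an integer $c\ge\Lambda|z|$, and put
$$H=2ck,\qquad\bar v=\frac{4NH}{\eta}v,\qquad\ell_i(\tau)=H(2i\tau-i^2)=H\big(\tau^2-(\tau-i)^2\big).$$
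For $y\in K$, let $F(y)$ consist of the points $\tau\bar v+(b-T\lambda(y))u-az$ with
$$\begin{gathered}
0\le\tau\le2N,\qquad0\le a\le\textstyle\sum_jw_j(y),\qquad b\le H(4N^2+1),\\
b\ge\ell_i(\tau)\quad(0\le i\le2N),\qquad b\ge\ell_{2j}(\tau)+c|a-w_j(y)|\quad(0\le j\le N).
\end{gathered}$$
The triple $(\tau,a,b)=(0,0,H)$ is always feasible. Since $u,v,z$ are independent, these conditions translate directly into linear inequalities for the graph of $F$. Note that $a=0$ on $F(0)$. Below we omit the argument $y$ of the linear forms.

(a) Let $p=\tau\bar v+bu\in F(0)$, and choose $j$ with $|\tau-2j|\le1$. Using the integer nearest to $\tau$, we get $b\ge H(\tau^2-1/4)$. For $j'\ne j$ we have $|\tau-2j'|\ge1$, and hence
$$b\ge\ell_{2j'}(\tau)+\tfrac34H\ge\ell_{2j'}(\tau)+c|w_j-w_{j'}|.$$
Thus $q=p-T\lambda u-w_jz$ belongs to $F(y)$, and $p-q\in S+T\lambda u$.

(b), (c) The point $p_j=2j\bar v+4j^2Hu$ belongs to $F(0)$. Let $q\in F(y)$ have parameters $(\tau,a,b)$, and put $\beta=b-\ell_{2j}(\tau)$. Then
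$$p_j-q=w_jz+(2j-\tau)(\bar v+4jHu)+T\lambda u-\big[\beta u-(a-w_j)z\big].$$
The bracket lies in $S^\infty$, because $\beta\ge c|a-w_j|$. The vector $\bar v+4jHu$ is a multiple of $v+(j\eta/N)u$. Now apply (3.1) with $r=w_j$ and maximize over the compact set $F(y)$. □

We turn to estimates in the opposite direction. For a compact convex set $A$ and $R>0$, let
$$M_R(A)=\{p:\ p\pm w\in A\text{ for some }w\text{ with }|w|=R\}.$$
The distance to the empty set is $+\infty$. The following lemma shows that a convex set of any size has only boundedly many corners. As in Dudley's approximation argument [5], we count them by their normals.

**Lemma 3.5.** *Let $R,\rho>0$, $R'=(m+1)R+\rho$ and*
$$X=\{p\in A:\operatorname{dist}(p,M_R(A))>\rho\}.$$
*Every point of $X$ is within distance $R'$ of an extreme point of $A$. Moreover, $X$ is covered by a number of balls of radius $R'$ that depends only on $m$, $R$ and $\rho$.*

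*Proof.* For $p\in A$, put $A_p=\operatorname{conv}\{a\in A:|a-p|\ge R'\}$. Suppose that $p'\in A_p$ and $|p'-p|\le\rho$. By Carathéodory's theorem, $p'$ is a convex combination $\sum_{i=0}^m\lambda_ia_i$ with $a_i\in A$, $|a_i-p|\ge R'$ and $\lambda_0\ge1/(m+1)$.

Put $w=(a_0-p')/(m+1)$. Then $|w|\ge R$, and both $p'+w$ and $p'-w$ are convex combinations of the $a_i$. Hence $p'\in M_R(A)$.

Consequently, $\operatorname{dist}(p,A_p)>\rho$ for $p\in X$. In particular $p\notin A_p$, which proves the first assertion. By separation, there is a linear form $\xi_p$ of norm one with $\xi_p(a-p)\ge\rho$ for all $a\in A_p$.

Let $p,p'\in X$ satisfy $|p-p'|\ge R'$, and put $e=(p'-p)/|p'-p|$. Then $p+R'e\in A_p$ and $p'-R'e\in A_{p'}$, so
$$(\xi_p-\xi_{p'})(e)\ge2\rho/R'.$$
Since the dual unit sphere is compact, the size of an $R'$-separated subset of $X$ is bounded in terms of $m,R,\rho$. A maximal such subset provides the centres. □

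Away from the corners, $S$ can be replaced by $D$.

**Lemma 3.6.** *Let $\delta_1>\max\{\theta(S),\omega(S)\}$. There is an integer $R>0$ such that, for all compact convex sets $A$ and $B$,*
$$A\subseteq B+D\ \Longrightarrow\ M_R(A)\subseteq B+S-\delta_1u.$$

*Proof.* We choose three positive constants.

- Since $\delta_1>\omega(S)$, there is $r_0$ such that $\psi(d)\ge-\delta_1$ whenever $d\in D$ and $|d|>r_0$.
- Since $\delta_1>\theta(S)$, for every $d\in D$ and every unit vector $v$ there is $\tau$ with $\psi(d+\tau v)>-\delta_1$. By compactness, for $|d|\le r_0$ we can take $|\tau|\le r_1$ with a uniform $r_1$.
- By (H2), there is $r_2$ such that $d_\pm\in D$ and $|d_++d_-|\le2r_0$ imply $|d_\pm|\le r_2$.

Take $R\ge r_1+r_2$. Let $p\pm w\in A$ with $|w|=R$, and write $p\pm w=q_\pm+d_\pm$ with $q_\pm\in B$ and $d_\pm\in D$. Then $p=q+d$, where $q$ and $d$ are the respective midpoints.

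If $|d|>r_0$, we are done. Otherwise $w'=(q_+-q_-)/2$ has norm at least $R-r_2\ge r_1$. Put $v=w'/|w'|$ and choose $\tau$ as above. Then $q-\tau v\in B$, and $p=(q-\tau v)+(d+\tau v)$. □

**Lemma 3.7.** *Let $\delta>\max\{\theta(S),\omega(S)\}$. There is $N_0$, depending only on $S$, $u$ and $\delta$, with the following property. For every convex problem and every $x\in K$, there are at most $N_0$ convex sets $Q_\iota\subseteq K\times\mathbb R$ such that*
$$\gamma(F(x),F(y))\ge t\ \Longrightarrow\ (y,t)\in\bigcup_\iota Q_\iota\ \Longrightarrow\ \gamma(F(x),F(y))>t-\delta.\tag{3.3}$$

*Proof.* Choose rational $\delta_1>\max\{\theta(S),\omega(S)\}$ and $\rho>0$ with $\delta_1+3\Lambda\rho<\delta$. Take $R$ from Lemma 3.6.

There are closed convex sets $P_1,\dots,P_r$ with
$$S\subseteq P_1\cup\dots\cup P_r\subseteq S-\delta_1u.$$
Indeed, let $P_1=\{d\in D:\xi(d)\ge c\}$, with a rational $\xi\in\operatorname{int}D^*$ and a large integer $c$. Then cover the compact set $S\cap\{\xi\le c\}$ by small rational cubes that meet $S$.

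Put $A=F(x)$ and
$$J=\{p\in\rho\mathbb Z^m:\operatorname{dist}(p,A)\le\rho,\ \operatorname{dist}(p,M_R(A))>2\rho\}.$$
Each point of $J$ is within $\rho$ of the set $X$ of Lemma 3.5. Hence the size of $J$ is bounded independently of $A$. For each map $\iota:J\to\{1,\dots,r\}$, let $Q_\iota$ be the set of $(y,t)\in K\times\mathbb R$ such that
$$A\subseteq F(y)+D+tu,\qquad p+\Lambda\rho u\in F(y)+P_{\iota(p)}+tu\quad(p\in J).\tag{3.4}$$
These sets are convex, and their number is bounded.

For $p\in J$ we have $p+\Lambda\rho u\in A+S^\infty$. This gives the first implication in (3.3).

Conversely, let $(y,t)\in Q_\iota$, and consider the $\Lambda$-Lipschitz function $h(p)=\max_{q\in F(y)}\psi(p-q)$. By Lemma 3.6, $h\ge t-\delta_1$ on $M_R(A)$. By (3.4), $h\ge t-\delta_1-\Lambda\rho$ on $J$. Every point of $A$ is within $\rho$ of $J$ or within $3\rho$ of $M_R(A)$. Hence $h\ge t-\delta_1-3\Lambda\rho>t-\delta$ on $A$. □

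For a cone, the set $L_F(\varepsilon,x,K)\setminus\{x\}$ of a convex problem is convex when $\varepsilon>0$. The next theorem describes what survives for general ordering sets.

**Theorem 3.8.** *Let $\varepsilon,\delta\ge0$, and consider unions $\mathcal U$ of convex sets with*
$$L_F(\varepsilon+\delta,x,K)\subseteq\mathcal U\subseteq L_F(\varepsilon,x,K).$$

(i) *If $\delta>\max\{\theta(S),\omega(S)\}$, then for every convex problem and every $x\in K$ there is such a union of at most $N_0+1$ sets.*

(ii) *If $\delta<\theta(S)$, then for every $N\ge1$ there is a linear problem with $K=[0,1]^{N+1}$ for which every such union at $x=0$ has at least $2^N$ members.*

*Proof.* (i) Take $\{x\}$ and the sections of the sets $Q_\iota$ at $t=\varepsilon+\delta$.

(ii) Take the data of Lemma 3.3, an integer $k\geq1$ with $kz\in S$, and a rational $T\in(\varepsilon+\delta,\varepsilon+\delta')$. Apply Lemma 3.4 with coordinates $(\lambda,y_1,\dots,y_N)$ and forms $w_0=0$, $w_j=ky_j$.

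By (a), the $2^N$ vertices of $K$ with $\lambda=1$ lie in $L_F(\varepsilon+\delta,0,K)$. The segment joining any two of them contains a point at which some $w_j$ equals $1$. By (b), that point is not in $L_F(\varepsilon,0,K)$. So, as in the midpoint argument of [17], no member of the union contains two of these vertices. □

## 4. Complexity of recognizing approximate solutions

We first prove the lower bound. It requires no assumption beyond (H1) and (H2). The reduction uses only finitely many rational constants that depend on $S$, $u$ and the tolerances.

**Theorem 4.1.** *Let $\varepsilon\ge0$ and $0\le\delta<\theta(S)$. For linear problems, it is NP-hard to distinguish*
$$x\notin W(\varepsilon+\delta,K)\qquad\text{from}\qquad x\in E(\varepsilon,K).$$

*Proof.* Take the data of Lemma 3.3 and a rational $T\in(\varepsilon+\delta,\varepsilon+\delta')$. By Lemma 2.2(i), there are positive integers $k_0$ and $k$ with
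$$k_0z\in S,\qquad kz\in S,\qquad k_0\delta'\ge T,\qquad k\ge k_0/\eta.$$
Consider an instance from Lemma 2.3 with $\sigma=\eta/k$. Let $K$ consist of the vectors $y=(\lambda,\mu)$ with $0\le\lambda\le1$, $\mu\ge0$ and
$$\sum_{i=1}^l\mu_{a,i}=\lambda\quad(a\in U\cup V),\qquad\mu_{b,j}=\sum_{i\in\pi_e^{-1}(j)}\mu_{a,i}\quad(e=(a,b)\in\mathcal E,\ 1\le j\le l).$$
Note that $\lambda=0$ only at $y=0$. Apply Lemma 3.4 to the form $w_0=k_0\lambda$ and to all the forms
$$k(\mu_{a,1}+\dots+\mu_{a,i}),\qquad a\in U,\ 1\le i\le l.\tag{4.1}$$
We take $x=0$.

In the Yes case, let $\lambda=1$ and let $\mu$ be the indicator of a satisfying labelling. Every form $w_j$ takes one of the values $0$, $k_0$, $k$. By (a), $g(0)\ge T>\varepsilon+\delta$, so $0\notin W(\varepsilon+\delta,K)$.

In the No case, we show that $G(y)<\varepsilon$ for every $y\in K\setminus\{0\}$. By Definition 2.1, this gives $0\in E(\varepsilon,K)$.

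*Case 1: $0<\lambda<1/k$.* Then $0<w_0\le\eta$, and (c) gives
$$G(y)<(T-k_0\delta')\lambda\le0\le\varepsilon.$$

*Case 2: $\lambda\ge1/k$.* Suppose that none of the forms (4.1) takes its value in $[1-\eta,1+\eta]$. For each $a\in U$, the partial sums increase from $0$ to $k\lambda\ge1$, so they jump over this interval. Hence there is a label $f(a)$ with $\mu_{a,f(a)}\ge\eta/k=\sigma$.

For $b\in V$, the list $\{j:\mu_{b,j}\ge\sigma\}$ has at most $1/\sigma$ elements. It contains $\pi_e(f(a))$ for every edge $e=(a,b)$. Choose $f(b)$ uniformly from this list, or arbitrarily if the list is empty. Each edge is then satisfied with probability at least $\sigma$, which contradicts the No case.

Therefore (b) applies, and $G(y)<T-\delta'<\varepsilon$. □

*Remark* 4.2. If every value of $F$ is moved by at most $h$ in the Hausdorff distance, then $g$ changes by at most $2\Lambda h$. So for $\delta>0$, the two classes of instances in Theorem 4.1 remain separated under small perturbations. The hardness is not caused by borderline instances. For $\varepsilon=0$, the theorem says that it is hard to tell an exact minimal solution from a point outside $W(\delta,K)$.

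Next, we give an algorithm.

**Theorem 4.3.** *Assume that $D$ is a rational polyhedral cone, and fix $\delta>\max\{\theta(S),\omega(S)\}$. For linear problems, one can compute in polynomial time a rational number $\hat g$ with*
$$g(x)\le\hat g\le g(x)+\delta.$$

*Proof.* We use the construction of Lemma 3.7. The sets $P_i$ are now fixed rational polyhedra.

By Lemma 3.5, each point of $J$ is a grid point within distance $R'+\rho$ of a vertex of $A=F(x)$. This leaves a bounded number of candidates per vertex. The condition $\operatorname{dist}(p,A)\le\rho$ is a linear feasibility problem. The condition $\operatorname{dist}(p,M_R(A))\le2\rho$ is a disjunction of $m$ such problems, according to which coordinate of $w$ equals $R$. Thus $J$ can be found in polynomial time.

It suffices to impose the inclusion in (3.4) at the vertices of $A$. Introduce one variable point of $F(y)$ for each vertex and for each $p\in J$. Then maximizing $t$ over $Q_\iota$ is a linear program of polynomial size. Let $\hat g$ be the largest optimal value of these at most $N_0$ programs, and apply (3.3). □

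**Corollary 4.4.** *Assume that $D$ is a rational polyhedral cone and that $\omega(S)\le\theta(S)$; the latter holds in particular if $D\setminus S$ is bounded. For linear problems, computing $\hat g$ with $g(x)\le\hat g\le g(x)+\delta$ is polynomial for every $\delta>\theta(S)$ and NP-hard for every $0\le\delta<\theta(S)$.*

*Proof.* The first assertion is Theorem 4.3. For the second, apply Theorem 4.1 with $\varepsilon=0$ and a rational $\delta''\in(\delta,\theta(S))$. In one case $g(x)>\delta''$. In the other $g(x)=0$, and so $\hat g\le\delta<\delta''$. □

Simply replacing $S$ by $D$ computes the gap with error at most $\Delta(S)$. The following example shows that this error bound is sometimes optimal and sometimes not.

**Example 4.5.** Let $m=3$, $u=(1,1,1)$, $\Sigma(z)=z_1+z_2+z_3$ and
$$C=\{z:4z_i\ge\Sigma(z),\ i=1,2,3\}.$$
Both sets below satisfy (H1) and (H2), with $D=\mathbb R^3_+$ and $D\setminus S$ bounded. They judge small changes by the narrow cone $C$ and large changes by the Pareto cone.

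(i) Let $S=C\cup\{z\in\mathbb R^3_+:\Sigma(z)\ge1\}$. Then
$$\psi(z)=\max\Big\{4\min_iz_i-\Sigma(z),\ \min\big\{\min_iz_i,\tfrac13(\Sigma(z)-1)\big\}\Big\}.$$
We have $\psi\ge-1/4$ on $D$, and $\psi\le-1/4$ on the line $\{z_3=0,\ \Sigma(z)=1/4\}$. Hence $\theta(S)=\Delta(S)=1/4$. Unless P = NP, no polynomial algorithm guarantees a smaller error than the Pareto relaxation.

(ii) Let $S=C\cup\{z\in\mathbb R^3_+:\max_iz_i\ge1\}$. Then
$$\psi(z)=\max\Big\{4\min_iz_i-\Sigma(z),\ \min\big\{\min_iz_i,\max_iz_i-1\big\}\Big\}.$$
Since $\psi(1/3,1/3,0)=-2/3$, we have $\Delta(S)\ge2/3$. Every line has a direction $v$ with $|v|=\max_iv_i=1$, and $\psi(d+v/2)\ge-1/2$ for all $d\in D$. Hence $0<\theta(S)\le1/2<\Delta(S)$.

We now consider exact recognition when $S$ is a finite union of rational polyhedra. The planar case rests on the monotonicity of minimizers that is familiar from matrix searching [1].

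**Lemma 4.6.** *Let $m=2$ and let $S$ be a finite union of rational polyhedra. For linear problems, $g(x)$ can be computed exactly in polynomial time.*

*Proof.* Choose rational coordinates in which $u=(0,1)$. Then $S=\{(a,b):b\ge\phi(a)\}$, where $\phi(a)=-\psi(a,0)$ is continuous and piecewise affine with rational data. Partition $\mathbb R$ into consecutive intervals $I_1,\dots,I_r$ with rational endpoints on which $\phi$ is affine. Put
$$P_i=\{(a,b):a\in\operatorname{cl}I_i,\ b\ge\phi(a)\}.$$

Let $A$ and $B$ be convex polygons, possibly degenerate. Let $\alpha:[s_-,s_+]\to\mathbb R$ describe the lower boundary of $A$. Let $\beta$ describe that of $B$, with $\beta=+\infty$ outside its domain.

We claim that $A\subseteq B+S$ if and only if there are indices $i_1<\dots<i_k$ and numbers $s_-=s_0\le\dots\le s_k=s_+$ such that
$$\{(s,\alpha(s)):s_{h-1}\le s\le s_h\}\subseteq B+P_{i_h}\qquad(1\le h\le k).\tag{4.2}$$
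Sufficiency follows from $S+\mathbb R_+u=S$.

For necessity, put $c(s,a)=\beta(s-a)+\phi(a)$. Then $(s,b)\in B+S$ if and only if $b\ge\min_ac(s,a)$. Let $a(s)$ be the least minimizer. Suppose that $s<s'$ but $a'=a(s')<a=a(s)$. Convexity of $\beta$ gives
$$c(s,a')+c(s',a)\le c(s,a)+c(s',a').$$
Since $c(s',a)\ge c(s',a')$, it follows that $c(s,a')\le c(s,a)$. This contradicts the choice of $a(s)$.

Thus $a(\cdot)$ is nondecreasing, and the sets $\{s\in[s_-,s_+]:a(s)\in I_i\}$ are consecutive intervals. The closures of the nonempty ones satisfy (4.2), because $B+P_i$ is closed. The claim is proved.

Apply the claim to $A=F(x)$ and $B=F(y)+tu$. Enumerate the indices $i_h$ and, for each $s_h$, the affine piece of $\alpha$ on which it lies. Since $r$ is fixed, there are polynomially many choices. For a fixed choice, $(s_h,\alpha(s_h))$ is affine in $s_h$. As $B+P_{i_h}$ is convex, it suffices to impose (4.2) at the two ends of each arc and at the vertices between them. So each choice gives a linear program for maximizing $t$, and $g(x)$ is the largest of their values. □

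**Theorem 4.7.** *Assume that $S$ is a finite union of rational polyhedra, and fix a rational $\varepsilon\ge0$. For linear problems, deciding whether $x\in W(\varepsilon,K)$ is*

(i) *solvable in polynomial time if $m\le2$ or $S$ is convex;*

(ii) *coNP-complete if $m\ge3$ and $S$ is not convex.*

*The same holds for $E(\varepsilon,K)$ when $\varepsilon>0$.*

*Proof.* (i) If $S$ is convex, it is a rational polyhedral cone. Then $g(x)$ is the value of a single linear program, obtained by imposing $F(x)\subseteq F(y)+S+tu$ at the vertices of $F(x)$, as in [15]. The remaining case is Lemma 4.6. Now use (2.1).

(ii) By Proposition 3.2, $\theta(S)>0$. Since $E(\varepsilon,K)\subseteq W(\varepsilon,K)$ by [18, Lemma 3.3(ii)], Theorem 4.1 with $\delta=0$ gives coNP-hardness for both sets.

Let $\Gamma$ be the graph of $F$. Then $x\notin W(\varepsilon,K)$ if and only if
$$\exists y\ \exists t>\varepsilon\ \forall p\ \exists q\ \big[(x,p)\in\Gamma\Rightarrow\big((y,q)\in\Gamma\text{ and }p-q-tu\in S\big)\big].$$
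The variables $p$ and $q$ have $2m$ coordinates in total. One real variable can be eliminated from a Boolean combination of linear inequalities in polynomial time, by substituting the quadratically many test points of [7].

After $2m$ eliminations we obtain an existential sentence of polynomial size. Its truth is certified by guessing the truth values of its inequalities and solving a linear system. Hence the problem is in coNP. For $E(\varepsilon,K)$, replace $t>\varepsilon$ by $t=\varepsilon$. □

*Remark* 4.8. (i) The hardness comes from combining set values with a nonconvex order. If $F$ is single-valued and $S$ is a union of $r$ rational polyhedra, then $g(x)$ is the largest value of $r$ linear programs, in any dimension.

(ii) The nonconvex ordering sets in [18, Examples 4.8 and 4.11] are planar unions of rational polyhedra. The proof of Lemma 4.6 does not use (H2), so it applies to both. By Theorem 4.7, nonconvexity alone therefore does not decide the complexity, in contrast with the setting of [3].

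## 5. Conclusions

Under (H1) and (H2), the difficulty of recognizing approximate solutions of linear set optimization problems is governed by the lines that meet the convex hull of the ordering set and miss the set itself. For finite unions of rational polyhedra, this yields a complete dichotomy. When $D$ is rational polyhedral and $\omega(S)\le\theta(S)$, it also yields the exact approximation threshold $\theta(S)$, unless P = NP.

For rational polyhedral $D$ with $\omega(S)>\theta(S)$, our general results only place the threshold between these two numbers. We do not know whether it equals $\theta(S)$ for every finite union of rational polyhedra. The dichotomy also leaves out ordering sets that do not contain the origin, and those whose closed convex hull contains a line.
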